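\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{ThmMain}{Theorem \ref{main}}
\newtheorem*{ThmFull}{Theorem \ref{full}}
\newtheorem*{ThmSize}{Theorem \ref{size}}
\newtheorem*{CorNone}{Corollary \ref{none}}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand\IE{\mathbb{E}}
\newcommand\Prob{\mathbb{P}}
\newcommand\rt{\mathbf{0}}

\title{A short proof of the three fixed point equations for\\
Maker-Breaker on Galton-Watson trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maker and Breaker take turns fixating and deleting edges of a Galton-Watson tree, and Breaker tries to confine the root to a finite component. Vilkas found fixed point equations for Breaker's winning probability in three regimes: the tree is fully revealed; nothing is known beyond the explored part and there are no childless nodes; or the players see which subtrees are infinite (here the probability is conditional on an infinite tree). We derive the three equations, together with the choice of solution, from one short argument. In each of these regimes it is optimal for Breaker to cut off the most promising child of the node Maker has just reached, and his winning probability is the extinction probability of an explicit Galton-Watson process. The argument needs no random walk theory.
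\end{abstract}

\noindent
\textbf{Keywords:} Maker-Breaker game, Galton-Watson tree, extinction probability, partial information.\\[0.5em]
\textbf{MSC2020:} 05C57, 91A43, 60J80

\section{Introduction}
In the Maker-Breaker game on a rooted tree, Maker secures edges in order to reach infinity from the root, and Breaker deletes edges in order to stop her. If the tree is random, their chances depend on how much of it they can see. Vilkas \cite{Vilkas} determined these chances on Galton-Watson trees for three levels of information. He obtained three different equations, each with its own proof.

This note shows that they are instances of one equation, the classical one for the extinction probability of a branching process. The level of information enters through a single number: the probability that a node is visibly hopeless for Maker.

\subsection{Main results}
Let $g$ be the generating function of the offspring distribution and $q$ the probability that the tree is finite. Breaker's winning probability is $p$ if he has the first move and $\bar p$ if Maker has it. We consider the three regimes of \cite{Vilkas}:
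\begin{enumerate}[(A)]
\item The whole tree is known from the start.
\item The players see only the explored part, and no node is childless.
\item Each visible node shows the size of its subtree, or just whether that size is finite.
\end{enumerate}
In (A), let $a$ be the probability that the complete binary subtrees starting at the root have bounded height. In (B) and (C), let $a=q$.

\begin{ThmMain}
In each of the regimes (A), (B), (C), we have $\bar p=g(p)$, and $p$ is the extinction probability of the Galton-Watson process with generating function
\[F(x)=g(a)+(1-a)\,\frac{g(x)-g(a)}{x-a},\]
where the quotient means $g'(a)$ at $x=a$.
\end{ThmMain}

It turns out that $a=p$ in (A), and clearly $a=0$ in (B). Writing out $p=F(p)$ gives the three main theorems of \cite{Vilkas}, numbered 4.3, 6.4 and 5.3 there.

\begin{ThmFull}
In regime (A), $\;p=g(p)+(1-p)\,g'(p)$.
\end{ThmFull}

\begin{ThmSize}
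In regime (C) with $q<1$, Breaker's winning probability $p_\infty$ conditional on an infinite tree satisfies
\[p_\infty^2\,(1-q)=g\big(p_\infty\,(1-q)+q\big)-q.\]
\end{ThmSize}

\begin{CorNone}
In regime (B), $\;p^2=g(p)$.
\end{CorNone}

The full statements below also say which solution is the right one. No moment assumption is made. The last section, which the rest does not depend on, comments on trees with childless nodes when no information is given.

\subsection{Related work}
The three equations, the relation $\bar p=g(p)$ and the model itself are those of Vilkas \cite{Vilkas}. For (A), he shows by a pairing strategy and an induction that Maker wins precisely if an infinite complete binary tree starts at the root. The probability of that event had been found by Dekking \cite{Dekking}, see also Pakes and Dekking \cite{PD}. For (B), he views the number of playable edges as a left-continuous random walk. The equation comes from the strong Markov property. The solution is then selected using the law of large numbers, the recurrence of walks without drift and a count of sign changes. For (C), he computes the law and mean of a thinned and conditioned offspring variable and repeats this analysis. In the proof below, one pair of strategies and one geometric sum replace these steps. The only result about branching processes that we use is the extinction theorem, whose short proof is included.

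Several ingredients have precedents. On the revealed tree, Breaker's rule is the one in the proof of Lemma 4.1 in \cite{Vilkas}, and the recursion for the height of binary subtrees is Dekking's. Day and Falgas-Ravry \cite{DFR} introduced the game on deterministic infinite graphs. For trees, they showed that moves away from Maker's component are useless and kept count of the edges adjacent to it. Exponential potentials in positional games go back to Erd\H{o}s and Selfridge \cite{ES}, and ours is a version of the gambler's ruin martingale. Splitting a family at its first surviving child, so that the younger siblings remain unconditioned, is a device from Geiger's work \cite{Geiger} on conditioned trees.

What is added here is that the same rule is optimal in all three regimes, that this follows without calculation once the potential is read as a conditional probability, and that it leads to the common generating function $F$.

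\section{Preliminaries}

\subsection{The Galton-Watson tree}
Let $T$ be a Galton-Watson (GW) tree with root $\rt$, whose offspring variable $\xi$ takes values in $\{0,1,2,\dots\}$. Put $p_k=\Prob(\xi=k)$, $g(x)=\sum_k p_kx^k$ and $\mu=\IE\,\xi\le\infty$. Siblings are ordered from eldest to youngest, which only serves to break ties. The subtree formed by $v$ and its descendants is $T_v$. We use the conventions $0^0=1$ and $0\cdot\infty=0$.

The following theorem and its proof are standard, see Chapter I of \cite{AN}.

\begin{theorem}[Extinction]\label{ext}
Let $\eta$ be an offspring variable with generating function $F$. The probability that its GW-tree is finite is the smallest fixed point of $F$ in $[0,1]$. If $F$ is not the identity, it has exactly one fixed point in $[0,1)$ when $\IE\,\eta>1$, and none when $\IE\,\eta\le1$.
\end{theorem}

\begin{proof}
The probabilities $x_n$ that generation $n$ is empty satisfy $x_0=0$ and $x_{n+1}=F(x_n)$. As $F$ is continuous and non-decreasing, they increase to its smallest fixed point. A point $x<1$ is fixed if and only if
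\[\frac{1-F(x)}{1-x}=\sum_{j\ge0}\Prob(\eta>j)\,x^j\]
equals $1$. Unless $F$ is the identity, this series is either the constant $\IE\,\eta<1$, or it increases strictly from $\Prob(\eta>0)\le1$ towards $\IE\,\eta$.
\end{proof}

\subsection{The game on the tree}\label{game}
The players alternately choose one unplayed edge, which Maker fixates and Breaker deletes. Breaker wins if at some time the deleted edges leave $\rt$ in a finite component. Otherwise Maker wins.

A node is \emph{internal} if fixated edges join it to $\rt$. A child of an internal node is \emph{external} if the edge between them is unplayed. By playing that edge, Maker \emph{takes} the child and Breaker \emph{cuts} it. Breaker has won if no external node is left, and Maker wins if she takes infinitely many nodes.

Both players see the internal and external nodes $v$, each with a piece of information $I(v)$. In regime (A), $I(v)=T_v$ and any unplayed edge may be chosen. In (B), $I(v)=\emptyset$ and $p_0=0$. In (C), $I(v)$ is $|T_v|$ or the indicator of $\{|T_v|=\infty\}$. In (B) and (C), the edges available for play are the visible ones, that is, those leading to external nodes.

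To say that Breaker's winning probability is $p$ means that he has a strategy which wins with probability at least $p$ against every opponent, and that Maker has one which loses with probability at most $p$ against every opponent. The existence of such a number is part of what we prove.

If Breaker begins, we imagine an opening move in which $\rt$ is the only external node and Maker has to take it. In this way Maker always moves first, facing a set $X$ of external nodes. For $p$ this set is $\{\rt\}$, and for $\bar p$ it consists of the children of $\rt$.

\section{One argument for three information regimes}
Give every node $v$ a \emph{score} $s(v)$. In regime (A), it is the supremum of the heights of the complete binary subtrees of $T_v$ rooted at $v$, a single node having height $0$. In (B) and (C), it is $\infty$ if $T_v$ is infinite and $0$ if not. In every case the players know the scores of the nodes they see. Call $v$ \emph{live} if $s(v)=\infty$ and \emph{dead} otherwise, so that $a=\Prob(\rt\text{ is dead})$.

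\begin{theorem}\label{main}
In each of the regimes (A), (B), (C), we have $\bar p=g(p)$, and $p$ is the extinction probability of the GW-process with generating function
\begin{equation}\label{F}
F(x)=g(a)+(1-a)\,\frac{g(x)-g(a)}{x-a},
\end{equation}
where the quotient means $g'(a)$ at $x=a$.
\end{theorem}

If $v$ has children, its \emph{favorite} $v^*$ is the eldest of those with the highest score. Delete the edge from every node to its favorite, and let $T_v^-$ be the part of $T_v$ that stays connected to $v$. Call $v$ \emph{doomed} if $T_v^-$ is finite. This property depends on $T_v$ only, and
\begin{equation}\label{rec}
v\text{ is doomed}\iff\text{all children of $v$ other than $v^*$ are doomed.}
\end{equation}
The next lemma is the only place in the proof where the scores of the different regimes are treated separately.

\begin{lemma}\label{facts}
In each of the regimes (A), (B), (C):
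\begin{enumerate}[(a)]
\item Every dead node is doomed.
\item Every live node has a live favorite.
\item There is a constant $y\in[0,1]$ such that at any stage of the game, given everything seen so far, the live external nodes are doomed independently with probability $y$ each.
\end{enumerate}
\end{lemma}

\begin{proof}
In regime (A), for all $n\ge0$,
\begin{equation}\label{height}
\begin{split}
s(v)\ge n+1&\iff\text{at least two children of $v$ have score}\ge n\\
&\iff\text{some child other than $v^*$ has score}\ge n.
\end{split}
\end{equation}
This gives (b). By induction on $n$, it also shows that $s(v)$ is the height of $T_v^-$. Hence ``doomed'' and ``dead'' mean the same, which gives (a), and (c) with $y=0$.

In regimes (B) and (C), parts (a) and (b) hold because $T_v^-\subseteq T_v$ and degrees are finite. For (c), fix the strategies and any randomness they use. A given course of play then occurs precisely when the internal nodes have prescribed numbers of children and the external or cut nodes $w$ carry prescribed information $I(w)$. These subtrees $T_w$ are disjoint. So they remain independent, and each is conditioned on its own $I(w)$ only. We may thus take $y=\Prob(\rt\text{ is doomed}\mid |T|=\infty)$, or any $y$ if $q=1$.
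\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $E$ be the event that all nodes in the initial set $X$ are doomed. The first two steps show that Breaker's winning probability is $\Prob(E)$, and the third computes it.

\medskip\noindent
\emph{Step 1: Breaker can win whenever $E$ occurs.}
When Maker takes $v$, he cuts $v^*$. If she plays inside $T_w$ for an external $w$, as she may on the revealed tree, he cuts $w$. If neither rule provides a move, he cuts any external node. Then at each of Maker's turns, the external nodes have untouched subtrees and lie in $U=\bigcup_{u\in X}T_u^-$. In every round at least one of them stops being external for good. On $E$ the set $U$ is finite, so the external nodes run out.

\medskip\noindent
\emph{Step 2: Maker can hold Breaker to $\Prob(E)$.}
She takes a live external node as long as there is one. If Breaker plays inside $T_w$ for an external $w$, she regards $w$ as cut. Let $N_t$ be the number of live external nodes before her $t$-th move, kept at $0$ once it reaches $0$. Breaker can win only if $N_t=0$ for some $t$.

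Let $\mathcal F_t\subseteq\mathcal G_t$ denote what has been seen just before and just after that move. Let $E_t$ be the event that all nodes external just before it are doomed. Suppose that $N_t\ge1$, that Maker takes $v$, and that this leaves $M$ live external nodes. By Lemma \ref{facts}(b), one of them is $v^*$. By \eqref{rec}, $E_t$ is also the event that all nodes external just after the move, except $v^*$, are doomed. Parts (a) and (c) of the lemma therefore give
\[\Prob(E_t\mid\mathcal F_t)=y^{N_t}\qquad\text{and}\qquad\Prob(E_t\mid\mathcal G_t)=y^{M-1}.\]
Any reply by Breaker leaves $N_{t+1}\ge M-1$. Hence
\[\IE\big(y^{N_{t+1}}\mid\mathcal F_t\big)\le\IE\big(\Prob(E_t\mid\mathcal G_t)\mid\mathcal F_t\big)=y^{N_t}.\]
If $N_t=0$, the two outer terms both equal $1$. So for all $t$,
\[\Prob(N_t=0)\le\IE\big(y^{N_t}\big)\le\IE\big(y^{N_1}\big)=\Prob(E).\]
The events $\{N_t=0\}$ increase with $t$, and the claim follows.

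\medskip\noindent
\emph{Step 3: The probability of $E$.}
The two choices of $X$ now give
\[p=\Prob(\rt\text{ is doomed})\qquad\text{and}\qquad\bar p=\sum_kp_k\,p^k=g(p).\]
Call a node \emph{late} if it has a live elder sibling. Let $R$ be the tree consisting of $\rt$, its late children, their late children, and so on. Late nodes are not favorites, so $R\subseteq T_\rt^-$. A child that is neither late nor a favorite is dead, hence doomed. Thus $T_\rt^-$ arises from $R$ by attaching finitely many finite trees to each node, and $p=\Prob(R\text{ is finite})$.

The event that the root has $k$ children, of which the $i$-th is the first live one, has probability $p_k\,a^{i-1}(1-a)$. It says nothing about the subtrees of the $k-i$ late children, which are therefore independent copies of $T$. With the remaining probability $g(a)$, there is no live child and so no late one. Repeating this in each generation shows that $R$ is a GW-tree with generating function
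\[g(a)+(1-a)\sum_{k\ge1}p_k\sum_{i=1}^ka^{i-1}x^{k-i}.\]
The inner sum is $(x^k-a^k)/(x-a)$, or $ka^{k-1}$ at $x=a$. This gives \eqref{F}.
\end{proof}

\section{Fully revealed tree, \texorpdfstring{$I(v)=T_v$}{I(v)=Tv}}

\begin{theorem}\label{full}
In regime (A),
\[p=g(p)+(1-p)\,g'(p)\qquad\text{and}\qquad\bar p=g(p).\]
Moreover, $p$ is the smallest solution of the first equation in $[0,1]$.
\end{theorem}

\begin{proof}
Here doomed means dead, so $a=p$. The equations are $p=F(p)$ and $\bar p=g(p)$ from Theorem \ref{main}.

Minimality follows as in \cite{Dekking}. If children are marked independently with probability $1-x$, then at most one is marked with probability $H(x)=g(x)+(1-x)g'(x)$, which is non-decreasing in $x$. By \eqref{height}, the numbers $x_n=\Prob(s(\rt)<n)$ satisfy $x_0=0$ and $x_{n+1}=H(x_n)$. So no fixed point of $H$ is smaller than their limit $a=p$.
\end{proof}

\section{Subtree sizes or no information, \texorpdfstring{$I(v)=|T_v|$ or $\emptyset$}{I(v)=|Tv| or empty}}
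Breaker wins on every finite tree, however the game is played. For $q<1$, his winning probability conditional on $|T|=\infty$ is therefore
\[p_\infty=\frac{p-q}{1-q}.\]
For $q=1$ we simply have $p=\bar p=1$, and equation \eqref{eqsize} below reads $0=0$.

\begin{theorem}\label{size}
In regime (C) with $q<1$, the probability $p_\infty$ solves
\begin{equation}\label{eqsize}
z^2\,(1-q)=g\big(z\,(1-q)+q\big)-q.
\end{equation}
If $\xi\ge2$ almost surely, then $p_\infty=0$. If $\mu\le2$ and $p_2\ne1$, then $p_\infty=1$. If $\mu>2$ and $p_0+p_1>0$, then $p_\infty$ is the only solution in $(0,1)$.
\end{theorem}

\begin{proof}
Since $a=q=g(q)$, formula \eqref{F} becomes
\begin{equation}\label{chord}
(x-q)\,\big(F(x)-q\big)=(1-q)\,\big(g(x)-q\big).
\end{equation}
With $x=z(1-q)+q$, this turns \eqref{eqsize} into $z\,(F(x)-x)=0$. So $p_\infty$ is a solution, and the solutions in $(0,1)$ correspond to the fixed points of $F$ in $(q,1)$. Differentiating \eqref{chord} and letting $x\uparrow1$ shows that $F$ has mean $\mu-1$.

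If $\xi\ge2$ almost surely, then $q=0$ and $F(0)=p_1=0$, so $p=0$. In both other cases $p_0+p_1>0$. Then $g'(q)>0$, because either $q=0$ and $p_1>0$, or $q>0$ and $g$ is not constant. Hence $F(q)=q+(1-q)g'(q)>q$, so $F$ is not the identity and $p>q$. By Theorem \ref{ext}, $p=1$ if $\mu\le2$, and $p$ is the only fixed point of $F$ in $(q,1)$ if $\mu>2$.
\end{proof}

\begin{corollary}\label{none}
In regime (B), $\;p^2=g(p)=\bar p$. If $p_1=0$, then $p=0$. If $p_1>0$, then $p=1$ for $\mu\le2$, while for $\mu>2$ it is the only solution of $x^2=g(x)$ in $(0,1)$.
\end{corollary}

\begin{proof}
As $p_0=0$, all subtrees are infinite. So this is regime (C) with $q=0$ and $p_\infty=p$.
\end{proof}

Theorem 6.4 of \cite{Vilkas} writes $p$ for our $p_\infty$. The condition $|T|=\infty$ enters there through Lemma 6.1, on which its proof is based. The next example shows that the two probabilities have to be kept apart.

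\begin{example}[Geometric distribution]
For $p_k=\frac15(\frac45)^k$ we have $g(x)=1/(5-4x)$ and $q=\frac14$. In regime (C) this gives $F=\frac14+\frac34\,g$, hence $p=\frac12$ and $p_\infty=\frac13$. Only the second of these numbers solves \eqref{eqsize}.
\end{example}

\section{Further observations}
Formula \eqref{F} has a geometric meaning. The line through the points of the graph of $g$ above $a$ and above $p$ has height $p$ at $x=1$. This line is a tangent in regime (A), a chord from the origin in (B) and a chord from $(q,q)$ in (C).

Theorem \ref{main} does not cover $I(v)=\emptyset$ with $p_0>0$, since the players then cannot see which nodes are dead. Theorem 5.5 of \cite{Vilkas} treats this case for $\mu>2$, provided that $\xi$ is a sum of two i.i.d.\ integer-valued variables. It expresses $p$ and $\bar p$ through parities of hitting times. The proviso can be dropped by combining the random walk of \cite{Vilkas} with a known first passage formula, see Corollary 2.3 in Vidmar \cite{Vidmar}. We include the usual martingale derivation.

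\begin{proposition}
Let $I(v)=\emptyset$, $p_0>0$ and $\mu>2$. Then $g(x)=x^2$ has solutions $\alpha\in(0,1)$ and $\beta\in(-1,0)$, and for any such pair
\[p=\alpha+\beta-\alpha\beta\qquad\text{and}\qquad\bar p=(\alpha+\beta)\,p-\alpha\beta.\]
\end{proposition}

\begin{proof}
The function $g(x)-x^2$ is positive at $0$ and negative just below $1$, which gives $\alpha$. It is at most $0$ at $-\alpha$, since $g(-\alpha)\le g(\alpha)$, which gives $\beta$.

Let $\xi_1,\xi_2,\dots$ be the offspring numbers of the root and of the further nodes Maker takes, continued by independent copies of $\xi$ if the game ends. They are i.i.d.\ whatever the strategies. Put $S_n=S_0+\sum_{i\le n}(\xi_i-2)$, with $S_0=1$ if Breaker begins and $S_0=2$ otherwise. While positive, $S_1,S_2,\dots$ count the external nodes at Maker's turns, the imagined opening move excluded. So Breaker wins if and only if $\tau=\inf\{n:S_n\le0\}$ is finite, and then $S_\tau\in\{-1,0\}$.

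Choose $h(n)=c_1\alpha^n+c_2\beta^n$ with $h(-1)=h(0)=1$. Since $\IE\,\alpha^{\xi-2}=\IE\,\beta^{\xi-2}=1$, the sequence $h(S_{n\wedge\tau})$ is a bounded martingale. By the law of large numbers $S_n\to\infty$, so the martingale converges almost surely to the indicator of $\{\tau<\infty\}$. Thus $p=h(1)$ and $\bar p=h(2)$. Both values follow from $h(n+1)=(\alpha+\beta)\,h(n)-\alpha\beta\,h(n-1)$.
\end{proof}

For $p_k=\frac14(\frac34)^k$, the numbers $\alpha$ and $\beta$ are the roots of $3x^2-x-1$. This gives $p=\frac23$ and $\bar p=\frac59$, in agreement with \cite{Vilkas}.

Finally, Step 2 relies on all live external nodes being equally likely to be doomed. There is no reason to expect this when the players see a fixed number of generations ahead, a regime proposed in \cite{Vilkas}. Our argument leaves that problem open.

\end{document}
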